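# Finite-length bias determines the large deviations of cell lineages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates of the population growth rate from single-cell lineages drift with lineage length, and this drift is normally fitted and subtracted. We ask what it reveals about the cells. In the fixed-divisions ensemble, the drift consists of one number for each number of divisions $n$. We prove that when its leading $1/n$ term is nonzero, these numbers determine the entire scaled cumulant generating function of the generation times. The result covers bounded generation times produced by finite phenotype chains with simple nonzero eigenvalues, by reversible kernels in any dimension, and by linear autoregressions. The corresponding statement for the fixed-time ensemble is false. For generic finite chains, the same numbers determine the sampling distributions of both estimators. They also determine the smallest underlying model up to time reversal, including its unknown generation time distributions.

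## I. Introduction

The growth rate $\Lambda$ of a microbial population depends both on how generation times vary and on how they are inherited. Two methods extract it from isolated lineages, such as those recorded in a mother machine. Let $T_n=\tau_1+\dots+\tau_n$ be the time of the $n$th division, and let $N_t$ count the divisions before time $t$. The fixed-time ensemble (FTE) averages $2^{N_t}$ over $M$ lineages [1]. The fixed-divisions ensemble (FDE) finds the rate $\hat\Lambda_2(n,M)$ at which the average of $e^{-\hat\Lambda_2T_n}$ equals $2^{-n}$ [2]. As $M\to\infty$, the two estimates tend to

$$\Lambda(t)=\frac1t\ln \mathbb E\big[2^{N_t}\big]\tag{1}$$

and to the solution $\Lambda_n$ of

$$\mathbb E\big[e^{-\Lambda_nT_n}\big]=2^{-n}.\tag{2}$$

We call $\Lambda(t)$ the *FTE curve* and the sequence $(\Lambda_n)$ the *FDE curve*.

GrandPre, Levien and Amir [3] separated the bias of these estimators into two parts. One is the finite-length bias, which for the FDE is $\Lambda_n-\Lambda\approx B/n$. The other is a nonlinear averaging bias, which sets in at a freezing transition of Random Energy Model (REM) type. They also found that a model fitted to *E. coli* data reproduces both curves. They suggested using the estimators to reverse-engineer the dynamics, while cautioning that the answer may not be unique.

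This raises a question that we have not found in the literature: *what does the FDE curve alone determine?* One would expect very little. Equation (2) fixes the Laplace transform of each $T_n$ at a single point. For independent generation times the curve is constant, and it does not even reveal the mean generation time.

We show that the situation changes as soon as $B\neq0$. Section II introduces the models. In Sec. III we prove that the FDE curve determines all large deviations of $T_n$, including the quantity that locates the freezing transition. In Sec. IV we recover the model itself, and in Sec. V we treat finite data. Three technical steps are carried out in Appendices A–C. Appendix D discusses related inverse problems.

## II. Models and the FDE curve

### A. Three classes of models

Lineages are stationary, and generation times lie in an interval $[a,b]\subset(0,\infty)$. We write $\tau_0=\mathbb E[\tau_k]$ and $Z_n(\lambda)=\mathbb E[e^{-\lambda T_n}]$.

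In the first two classes, a hidden phenotype $x_k$ follows a Markov chain with transition operator $H$ and stationary law $\pi$. Given the phenotypes, generation times are independent with laws $f_{x_k}$. Point masses $f_x=\delta_{\tau(x)}$ give the setting of Ref. [3]. If $F(\lambda)$ denotes multiplication by $F_x(\lambda)=\int e^{-\lambda\tau}f_x(d\tau)$, then

$$Z_n(\lambda)=\pi\,(F(\lambda)H)^n\,\mathbf 1 .\tag{3}$$

* **Finite models.** There are $d<\infty$ phenotypes, and $H$ is irreducible and aperiodic.
* **Reversible models.** The phenotype space is arbitrary, and $H$ has a symmetric, positive, square-integrable density with respect to $\pi$.
* **Autoregressive models.** Here $\tau_k=\tau_0+u\cdot x_k$ and $x_k=\Gamma x_{k-1}+\xi_k$. The matrix $\Gamma$ has spectral radius below one, and the vectors $\xi_k$ are iid, centered and bounded.

The last class contains the AR1 and two-component models of Ref. [3] with any bounded noise.

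### B. Inverse length scaling

In each class there are positive real-analytic functions $\mu$ and $C$ such that, uniformly on any compact real interval,

$$Z_n(\lambda)=C(\lambda)\,\mu(\lambda)^n\,[1+O(\rho^n)],\qquad \rho<1.\tag{4}$$

For the first two classes this follows from the Perron–Frobenius and Jentzsch theorems. There $\mu$ is the simple dominant eigenvalue of $FH$, and $C=\pi\Pi\mathbf 1$, where $\Pi$ is its spectral projection. For a finite model,

$$C=\frac{\pi\,\mathrm{adj}(\mu-FH)\,\mathbf 1}{\mathrm{tr}\,\mathrm{adj}(\mu-FH)}.\tag{5}$$

For an autoregression, put $v_j=(\Gamma^T)^j(I-\Gamma^T)^{-1}u$ and $m(y)=\mathbb E[e^{-y\cdot\xi}]$. Summing the recursion gives

$$T_n=n\tau_0+\sum_{j=1}^n(v_0-v_j)\cdot\xi_{n+1-j}+\sum_{j\ge1}(v_j-v_{j+n})\cdot\xi_{1-j}.$$

Since $v_j$ decays geometrically, Eq. (4) holds with

$$\mu=e^{-\lambda\tau_0}m(\lambda v_0),\qquad C=\prod_{j\ge1}\frac{m(\lambda v_0-\lambda v_j)\,m(\lambda v_j)}{m(\lambda v_0)}.\tag{6}$$

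In this case $\mu$ is entire, and $C$ is holomorphic away from the zeros of $\mu$.

The scaled cumulant generating function (SCGF) of $T_n$ is $\phi(z)=\ln\mu(-z)$. We will work with

$$K=\ln C,\qquad L=\ln(2\mu),\qquad K(0)=0,\quad L(0)=\ln2 .\tag{7}$$

The slope of $L$ lies in $[-b,-a]$, and its unique real zero is $\Lambda$. All $\Lambda_n$ lie in $[\ln 2/b,\ln 2/a]$, so Eqs. (2) and (4) give

$$K(\Lambda_n)+nL(\Lambda_n)=O(\rho^n).\tag{8}$$

Hence $\Lambda_n=\Lambda+B/n+O(n^{-2})$, where

$$B=\frac{\ln C(\Lambda)}{\tau_*},\qquad \tau_*=\phi'(-\Lambda).\tag{9}$$

## III. Recovering the SCGF from the finite-length bias

Quantities belonging to a second model carry a tilde.

**Theorem 1.** *Consider two models, each from any of the three classes. Suppose that the first has $B\ne0$ and, if it is finite, that the nonzero eigenvalues of its matrix $H$ are algebraically simple. If $\tilde\Lambda_n=\Lambda_n$ for infinitely many $n$, then $\tilde\phi=\phi$ and $\tilde C=C$ on the whole real line.*

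The FDE curve therefore fixes $\tau_0$, every scaled cumulant of $T_n$, and, by inversion [4], the large deviations of $N_t$. The REM criterion places the freezing transition at $\ln M=n(\ln2-\Lambda\tau_*)$, which for Gaussian statistics is the critical point of Ref. [3]. This threshold is fixed as well, so the two biases cannot be varied independently.

The proof has three steps. The curve determines the ratio $K/L$. A loop in the complex $\lambda$ plane along which a logarithm changes then separates $K$ from $L$. Finally, such a loop always exists.

### A. The length as a function of the estimate

Consider the real-analytic function

$$W=K\tilde L-\tilde KL=(K+nL)\tilde L-(\tilde K+n\tilde L)L.$$

By Eq. (8), $W(\Lambda_n)$ is exponentially small along the lengths where the curves agree. Since $B\ne0$, the distance $|\Lambda_n-\Lambda|$ is of exact order $1/n$. Thus $W$ vanishes to infinite order at $\Lambda$, and

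$$K\tilde L=\tilde KL\quad\text{identically.}\tag{10}$$

In other words, the curve determines $R=-K/L$. This function returns the length at which a given estimate occurs: $R(\Lambda_n)=n$ up to an exponentially small error.

### B. Winding numbers

Near $\lambda=0$, the functions $C,\mu,\tilde C,\tilde\mu$ are holomorphic and nonzero. A *winding loop* is a closed path, based near $0$, with two properties:

1. All four functions continue analytically along it, without zeros or poles, and return to their initial germs.
2. Their winding numbers $\alpha,\beta,\tilde\alpha,\tilde\beta$ are not all zero.

Suppose that such a loop exists. Continuing Eq. (10) around it $j$ times gives

$$(K+2\pi ij\alpha)(\tilde L+2\pi ij\tilde\beta)=(\tilde K+2\pi ij\tilde\alpha)(L+2\pi ij\beta)$$

near $\lambda=0$, for every integer $j$. Comparing powers of $j$ yields

$$\alpha\tilde\beta=\tilde\alpha\beta,\qquad \alpha\tilde L+\tilde\beta K=\tilde\alpha L+\beta\tilde K.\tag{11}$$

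At $\lambda=0$, Eq. (7) reduces the second identity to $\alpha=\tilde\alpha$. Put $r=\tilde L/L$, so that $\tilde K=rK$ and $r(0)=1$.

If $\alpha\neq0$, then $\beta=\tilde\beta$ and $(r-1)(\alpha L-\beta K)=0$. The second factor is nonzero at $0$, so $r\equiv1$.

If $\alpha=0$, then $(\tilde\beta-\beta r)K=0$. Since $B\ne0$, the function $K$ is not identically zero, so $\tilde\beta=\beta r$. The integers $\beta,\tilde\beta$ are not both zero. Hence $r$ is constant, and again $r\equiv1$.

In both cases $\tilde L=L$ and $\tilde K=K$, which is the conclusion of the theorem.

### C. Existence of a winding loop

Call a model *finitely branched* if $(\mu,C)$ has finitely many branches and continues, without zeros or poles, along every path that avoids some closed countable set. Finite models have this property, by Eq. (5) and because $\mu$ is a root of a monic polynomial with entire coefficients. Autoregressions have it by Eq. (6).

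Reversible models have infinitely many eigenvalues and need a separate argument. Appendix A shows that if one of our two models is reversible, then either a winding loop exists, or that model has $\mu$ entire and $C$ meromorphic away from the zeros of $\mu$.

We may therefore assume that both models are finitely branched. Any loop avoiding their exceptional sets permutes the branches of the second model, so some repetition of it restores them. It is thus enough to find a zero or pole of $\mu$ or $C$ on some branch of the first model. We then travel to that point, circle it until the branch closes, and return.

*Several branches.* If $\mu$ is multivalued, the model is finite. The eigenvalue $1$ of $H$ is simple, so only one branch equals $1$ at $\lambda=0$. Any other branch takes a value $\theta\ne1$ there, and $\theta$ is an eigenvalue of $H$. If $\theta=0$, we have a zero of $\mu$. Otherwise $\theta$ is simple, and its projection annihilates the eigenvector $\mathbf 1$. Then $C=\pi\Pi\mathbf 1=0$.

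*One branch.* Otherwise $\mu$ is entire of exponential type. If it has no zero, Hadamard's factorization theorem gives $\mu=e^{-\kappa\lambda}$. Jensen's inequality gives $Z_n\ge e^{-n\tau_0\lambda}$ for all real $\lambda$. It follows that $\kappa=\tau_0$ and that $C\ge1$ on the real line.

For a reversible model this is impossible. With $g(x)=\mathbb E[\tau|x]-\tau_0$, the asymptotic variance is

$$\phi''(0)=\mathbb E[\mathrm{var}(\tau|x)]+\langle g,(I+H)(I-H)^{-1}g\rangle .$$

It vanishes only when $\tau$ is constant, and then $B=0$.

In the other two classes, $C$ is now a quotient of entire functions of exponential type. For finite models this is Eq. (5). For autoregressions, $v_0\cdot\xi=0$ almost surely, so $C=\prod_j m(-\lambda v_j)m(\lambda v_j)$. If $C$ had no zero or pole, Hadamard's theorem would give $C=e^{\kappa'\lambda}$. The bound $C\ge1$ would then force $C\equiv1$, contradicting $B\ne0$. This proves Theorem 1. ∎

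As an example, take two phenotypes with generation times $\tau_0\pm s$, each inherited with probability $p\ne1/2$. With $y^2=p^2\cosh^2(\lambda s)-2p+1$,

$$\mu=e^{-\lambda\tau_0}\,[p\cosh(\lambda s)+y],\qquad C=\frac12+\frac{(1-p)\cosh(\lambda s)}{2y}.$$

A path around a zero of $y^2$ returns to $\lambda=0$ with $y=-(1-p)$, where $C=0$ and $\mu\neq0$. Circling this point and retracing the path changes $R$ by $\delta R=-2\pi i\alpha/L$. The SCGF is therefore

$$\phi(-\lambda)=\ln2\left[\frac{\delta R(0)}{\delta R(\lambda)}-1\right].\tag{12}$$

### D. Comparison with the FTE

Although the two ensembles are dual at long times, Theorem 1 has no FTE counterpart. Let $\tau\in\{1,\dots,6\}$ be a Markov chain with

$$H_{xy}=\tfrac16+6\epsilon\,(\delta_{x1}-\delta_{x2})(\delta_{y3}-\delta_{y4}),\qquad 0<\epsilon<\tfrac1{36}.$$

Its stationary law is uniform, and its only nonzero eigenvalue is $1$. When a path probability is expanded in $\epsilon$, two consecutive steps cannot both contribute their $\epsilon$ term. With $w=e^{-\lambda}$, this gives

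$$\sum_{n\ge0}z^nZ_n=\frac1{1-zb_1-z^2b_2},\qquad b_1=\frac16\sum_{x=1}^6w^x,\quad b_2=\epsilon w^4(1-w)^2.$$

In particular $C(\Lambda)=1/(1+4b_2)\neq1$, so Theorem 1 applies to this chain.

Now $\mathbb E[2^{N_t}]=1+\sum_{n\ge1}2^{n-1}P(T_n<t)$, so the FTE curve depends only on the series above at $z=2$. Independent generation times with Laplace transform $b_1+2b_2$ give the same series. The two models thus have identical FTE curves for all $t$. Their values of $\phi''(0)$ are nevertheless different, namely $35/12+2\epsilon$ and $35/12+4\epsilon$.

### E. Gaussian noise and long memory

Gaussian generation times are unbounded, but at small noise they can be handled directly, taking the smaller root in Eq. (2). If covariances decay exponentially, then

$$R=\frac{-\kappa\lambda^2}{\ln2-\tau_0\lambda+\phi''(0)\lambda^2/2}$$

for some constant $\kappa$. When $B\ne0$, all three parameters can be read off from $R$.

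Some restriction on the models is necessary. Start from a Gaussian AR1 model, increase $\tau_0$ by $\delta$, and increase $\mathrm{var}(T_n)$ by $2\delta n/\Lambda_n$. Equation (2) still holds with the same $\Lambda_n$. The covariances are half the second differences of $\mathrm{var}(T_n)$, so they change by $O(\delta n^{-3})$. For small $\delta$ the spectral density stays positive. We obtain a stationary process with the same FDE curve and a different mean.

## IV. Reverse-engineering a finite model

Theorem 1 concerns long lineages. For finite models, the other branches of $\mu$ and $C$ also give access to short ones. Below, "almost every" refers to Lebesgue measure on stochastic matrices.

**Theorem 2.** *Fix laws $f_1,\dots,f_d$ whose Euler–Lotka rates, the real roots of $2F_i(\lambda)=1$, are not all equal. For almost every $H$, any finite model with at most $d$ phenotypes and the same FDE curve has exactly $d$ phenotypes. It also has the same law of $T_n$ for every $n$, and of $N_t$ for every $t$.*

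For independent lineages, the FDE curve therefore determines the distribution of each estimator at every length and every $M$. This includes each term in the error decomposition of Ref. [3].

*Proof.* Almost every $H$ has distinct eigenvalues. Next, $C(\Lambda)$ is real-analytic on the connected set of positive stochastic matrices, so one example with $C(\Lambda)\ne1$ shows that $B\neq0$ almost everywhere.

Take $H=(I+\mathbf 1\pi)/2$ with $\pi$ uniform. Then $FH$ is self-adjoint for the inner product $u^THv/d$, in which $\mathbf 1$ is a unit vector and $C=\|\Pi\mathbf 1\|^2$. Equality $C(\Lambda)=1$ would require $F(\Lambda)\mathbf 1=\mathbf 1/2$, which is excluded by hypothesis.

Theorem 1 now gives $\tilde\mu=\mu$ and $\tilde C=C$. Appendix B shows that, for almost every $H$, the function $\mu$ has $d$ distinct branches. By continuation, each is an eigenvalue of both $FH$ and $\tilde F\tilde H$. The second matrix therefore has size $d$, and

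$$\det(s-FH)=\det(s-\tilde F\tilde H),\qquad Z_n=\sum_{\rm branches}C\mu^n=\tilde Z_n.\tag{13}$$

The laws of $N_t$ agree because $P(N_t\ge n)=P(T_n<t)$. ∎

Two ambiguities always remain. Phenotypes can be relabeled, and $H$ can be replaced by its time reversal $H^*_{ij}=\pi_jH_{ji}/\pi_i$. Generically there are no others.

**Theorem 3.** *In the setting of Theorem 2, suppose also that the convolutions*

$$f_1^{*k_1}*\dots*f_d^{*k_d},\qquad k_1+\dots+k_d=d!,\tag{14}$$

*are linearly independent. For almost every $H$, the FDE curve determines $(H,f_1,\dots,f_d)$ among all finite models with at most $d$ phenotypes, up to relabeling and time reversal.*

The proof is in Appendix C. No parametric form is assumed for the $f_i$, and the competing model need not be generic.

For $d=2$, condition (14) says only that $f_1\ne f_2$. In general, it holds whenever the shortest times $a_i=\min\operatorname{supp}f_i$ give distinct sums $\sum_ik_ia_i$, because the convolutions then have distinct left endpoints. This excludes only finitely many hyperplanes of $(a_1,\dots,a_d)$.

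## V. Application to finite data

The proofs use analytic continuation, but a fit to data does not need it. Suppose that Theorem 3 applies to the true model, and that $H_{ij}\ge\eta>0$. Observe $M$ independent lineages of $n_0$ divisions each. Over all $d$-phenotype models with $\tilde H_{ij}\ge\eta$ and generation times in $[a,b]$, minimize

$$\sum_{n=1}^{n_0}2^{-n}\big[\hat\Lambda_2(n,M)-\tilde\Lambda_n\big]^2.\tag{15}$$

**Corollary 4.** *If $M$ and $n_0$ tend to infinity, at any relative speed, the minimizers converge almost surely to the true model up to relabeling and time reversal. Here the laws $f_i$ converge weakly. Within the family $f_i=\delta_{\tau(i)}$, for almost every true parameter, a sufficiently large fixed $n_0$ gives an error of order $M^{-1/2}$ in probability.*

*Proof.* The set of models is compact, and each $\tilde\Lambda_n$ is continuous on it. The estimates are uniformly bounded, and $\hat\Lambda_2(n,M)\to\Lambda_n$ for each $n$ by the law of large numbers. The objective therefore tends to zero at the true model. Every limit point of minimizers then has the true FDE curve, and Theorem 3 applies.

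The restricted family has $d^2$ parameters, on which each $\Lambda_n$ depends analytically. Choose a maximal set of the $\Lambda_n$ whose differentials are independent at some point, and hence almost everywhere. If this set had fewer than $d^2$ members, the whole curve would be constant on a manifold of positive dimension through almost every parameter. That contradicts Theorem 3.

Thus, for large $n_0$, the map $(\Lambda_1,\dots,\Lambda_{n_0})$ is an immersion at the true parameter and at its finitely many equivalents. By compactness, we can enlarge $n_0$ so that it also separates them from all other parameters. The parameter error is then bounded by a constant times $\max_{n\le n_0}|\hat\Lambda_2(n,M)-\Lambda_n|$, which is of order $M^{-1/2}$. ∎

We have not bounded $n_0$ or this constant. They may be large, particularly when inheritance is weak.

## VI. Conclusions

For the models considered here, a nonzero $1/n$ bias in the FDE is enough for the FDE curve to determine the full SCGF. For generic finite models, it determines both ensembles and the inheritance dynamics, apart from the direction of time. The FTE curve, by contrast, can be reproduced exactly by a model with no inheritance at all.

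Two problems remain open. Theorem 1 does not cover general irreversible kernels on continuous phenotype spaces, such as nonlinear models of size control, or general unbounded generation times. We also have no quantitative stability estimate, which would be needed to say how much can be recovered from an experiment of realistic size.

## Appendix A: Continuation for reversible models

The operators $F(\lambda)H$ form an entire family of compact operators, with norm at most $e^{b|\lambda|}$. We use two facts from perturbation theory [5, Chs. II and VII]:

* Nonzero eigenvalues are locally the roots of a monic polynomial with holomorphic coefficients, and their projections have at most algebraic singularities.
* For a self-adjoint analytic family, nonzero eigenvalues and their eigenvectors can be chosen analytic along the real axis (Rellich's theorem).

Let $S$ be the Riemann surface obtained by continuing $\mu$ through nonzero values, with algebraic branch points included. Then $C$ is meromorphic on $S$.

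*Continuation along a chain of discs.* Let $D$ be a disc, and let $V$ be a connected component of the part of $S$ above $D$. Define $U(\lambda)$ as the largest $|\mu|$ at a point of $V$ above $\lambda$, with $U=0$ if there is none.

The function $U$ is lower semicontinuous because the projection to $D$ is open. It is upper semicontinuous because the points of $V$ with $|\mu|\ge\epsilon$ above a compact subset of $D$ form a compact set. Near a maximizing point, the average of $\ln|\mu|$ over the local sheets is harmonic, is at most $\ln U$, and equals it at the center. Hence $\ln U$ is subharmonic, and the set $\{U=0\}$ has no interior.

A branch can therefore be continued within $D$ to a dense subset of $D$. Given a chain of overlapping discs, we can consequently continue it along *some* path that runs through them in order. If the last disc is centered on the real axis, the path can be made to cross that axis. The same holds for finite and autoregressive models, whose exceptional sets are countable.

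*One sheet.* If $S$ projects injectively to the plane, extend $\mu$ by zero outside its domain. The extension is continuous, since its modulus is the function $U$ defined with $D=\mathbb C$. By Radó's theorem, a continuous function that is holomorphic off its zero set is holomorphic. So $\mu$ is entire and $C$ is meromorphic away from its zeros, as claimed in Sec. III C.

*Several sheets.* Otherwise, there are two distinct regular branches above some point. Continue the first along a chain of discs to the dominant branch at $0$. Continue the second along a path in this chain to a real point of the last disc. The branches remain distinct, so we have reached a nondominant branch $\nu$ above the real axis.

For real $\lambda$, the operator $FH$ is similar to the self-adjoint operator $F^{1/2}HF^{1/2}$. If $\varphi$ is the latter's analytic unit eigenvector for $\nu$, then

$$\nu'=\nu\,\langle\varphi,(F'/F)\varphi\rangle,\qquad C=\langle \mathbf 1,F^{1/2}\varphi\rangle\,\langle\varphi,F^{-1/2}\mathbf 1\rangle .$$

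Since $|F'/F|\le b$, the eigenvalue cannot reach zero, so the branch continues along the real axis to $\lambda=0$. It never meets the dominant eigenvalue, which is simple. At $\lambda=0$ we therefore have $\varphi\perp\mathbf 1$ and $C=0$.

It remains to bring the other model along. Choose a chain of discs from $0$ to the branch $\nu$ on which the continued functions $\mu,C$ are holomorphic and nonzero. Continue the other model along a path in this chain to a real point of the last disc. Then move both models along the real axis to $0$. This is possible for a reversible model by the argument just given, and for an autoregression by Eq. (6). For a finite model, it requires at most finitely many small detours.

At the endpoint, all four functions are meromorphic in $\lambda^{1/k}$ for some $k$, and the reversible model's $C$ vanishes. Follow the path, avoiding isolated zeros and poles, circle the endpoint $k$ times, and return. This is a winding loop. ∎

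## Appendix B: The dominant eigenvalue generically has $d$ branches

We assume only that the $f_i$ are not all equal, say $f_1\ne f_2$. Every positive matrix is uniquely of the form $Q=\kappa\Delta H\Delta^{-1}$, with $\kappa>0$, $H$ stochastic, and $\Delta$ positive diagonal with $\Delta_{11}=1$. This parametrization is a diffeomorphism, and the eigenvalues of $FQ$ are $\kappa$ times those of $FH$. By Fubini's theorem, it suffices to treat almost every positive $Q$.

Let $\Omega$ be the complex manifold of $d\times d$ matrices with distinct eigenvalues, together with an ordering of those eigenvalues. It is connected, as one sees by diagonalizing. Let $\mu_1,\dots,\mu_d$ be the corresponding eigenvalue germs of $F(\lambda)Q$ at $\lambda=0$. For $1\le k<d$, write

$$\sigma=\mu_1+\dots+\mu_k=\sum_m s_m\lambda^m,$$

and let $E_k\subset\Omega$ be the set where $\sigma$ is entire. If the dominant eigenvalue has only $k$ branches, their sum is entire, so $Q$ lies in $E_k$ for some ordering.

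The $s_m$ are holomorphic on $\Omega$. The functions $u_m=m^{-1}\ln|s_m|$ are therefore plurisubharmonic or identically $-\infty$, and Cauchy's inequality bounds them above locally, uniformly in $m$. On $E_k$, the function $\sigma$ is everywhere a sum of eigenvalues, so $|\sigma|\le d\|Q\|e^{b|\lambda|}$. This gives

$$|s_m|\le d\,\|Q\|\,(eb/m)^m\quad\text{on }E_k.\tag{B1}$$

We next exhibit a point $\omega\notin E_k$. Take $Q$ diagonal except for a leading block $\begin{pmatrix}1&x\\1&1\end{pmatrix}$. The corresponding block of $FQ$ has discriminant $(F_1-F_2)^2+4xF_1F_2$. Since $(F_1-F_2)^2/(F_1F_2)$ is not constant, some complex $x\neq0$ gives this discriminant a simple zero. The two eigenvalues of the block are then not entire. List one first and the other last, and choose the remaining diagonal entries so that $Q$ has distinct eigenvalues.

At $\omega$ the series has a finite radius of convergence. We can thus choose $m_j$ with $\ln m_j\ge2^j$ such that $u_{m_j}(\omega)$ is bounded below. The plurisubharmonic function $\sum_j2^{-j}u_{m_j}$ is finite at $\omega$, and by Eq. (B1) it equals $-\infty$ on $E_k$. Hence $E_k$ is pluripolar. A pluripolar subset of $\mathbb C^N$ meets $\mathbb R^N$ in a set of Lebesgue measure zero [6]. Applying this in the local coordinates given by the entries of $Q$ proves the claim. ∎

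## Appendix C: Recovery of the model

For $w\in\mathbb C^d$, define

$$e_k(w)=\sum_{|J|=k}\det(H_J)\prod_{i\in J}w_i,\qquad e=(e_1,\dots,e_d),$$

where $H_J$ is a principal submatrix. Regarding $F$ as a vector, Eq. (13) gives

$$e(zF)=\tilde e(z\tilde F),\qquad \pi\cdot zF=\tilde\pi\cdot z\tilde F\qquad\text{for all }z,\lambda.\tag{C1}$$

Condition (14) implies that a polynomial of degree at most $d!$ which vanishes at every $zF(\lambda)$ is zero. To see this, split it into homogeneous parts and multiply each by a power of $w_1$.

### 1. Generic properties

Almost every $H$ has nonzero principal minors. Then $e(w)=0$ only at $w=0$, because $e_k(w)\ne0$ when $w$ has exactly $k$ nonzero entries. By homogeneity and Bézout's theorem, $e$ is a proper map of degree $d!$ (see also Ref. [7]).

For almost every $H$, some fiber of $e$ consists of $d!$ points with distinct values of $\pi\cdot w$. At $H=I$, a generic fiber consists of the permutations of one vector, and a generic probability vector $\pi$ separates them. This persists for $H=(1-\epsilon)I+\epsilon\mathbf 1\pi$ with $\epsilon$ small. For that fixed value of $e$, the discriminant of the numbers $\pi\cdot w$ is holomorphic on the connected set of complex matrices with unit row sums, nonzero principal minors and simple eigenvalue $1$. It is not identically zero, so its real zeros have measure zero.

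### 2. Generation time distributions

We use Perron's theorem [8]. It states that $d+1$ polynomials in $d$ variables, of positive degrees $\delta_i$, satisfy a nonzero polynomial relation of weighted degree at most $\prod_i\delta_i$, where the $i$th argument has weight $\delta_i$.

The $\tilde e_k$ are nonzero by Eq. (C1) and condition (14). Hence $P(\tilde e(w),\tilde\pi\cdot w)\equiv0$ for some nonzero $P$ of weighted degree at most $d!$. The same two facts then give $P(e(w),\pi\cdot w)\equiv0$.

For $\zeta$ in an open set, $P(\zeta,\cdot)$ thus has $d!$ distinct roots. The degree bound forces its coefficient of $y^{d!}$ to be a nonzero constant. After normalization and analytic continuation,

$$P(\zeta,y)=\prod_{w\in e^{-1}(\zeta)}(y-\pi\cdot w)$$

for all $\zeta$, with points counted according to multiplicity.

The polynomial $\partial_yP(e(w),\pi\cdot w)$ is nonzero and has degree below $d!$, so it is nonzero at some $zF(\lambda)$. Therefore $G(\tilde w)=\partial_yP(\tilde e(\tilde w),\tilde\pi\cdot\tilde w)$ is nonzero at $z\tilde F(\lambda)$. Wherever $G\ne0$, the equations

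$$e(w)=\tilde e(\tilde w),\qquad \pi\cdot w=\tilde\pi\cdot\tilde w$$

have a unique solution $w=\Psi(\tilde w)$, and it is a simple point of its fiber. So $\Psi$ is holomorphic there. Homogeneity and $e^{-1}(0)=\{0\}$ give $|\Psi(\tilde w)|\le\mathrm{const}\,|\tilde w|$. By Riemann's extension theorem and Liouville's theorem, $\Psi$ is linear. By Eq. (C1), $\Psi(\tilde F)=F$.

The identity $e_d\circ\Psi=\tilde e_d$ reads

$$\det H\prod_i\Psi_i(\tilde w)=\det\tilde H\prod_i\tilde w_i.$$

By unique factorization, $\Psi$ permutes and rescales coordinates. Setting $\lambda=0$ gives $\Psi(\mathbf 1)=\mathbf 1$, so it is a permutation. After relabeling, $\tilde f_i=f_i$ and $\tilde e=e$. The second equality says that $H$ and $\tilde H$ have the same principal minors.

### 3. Transition matrix

The remaining step is a generic case of Loewy's theorem [9], and we include the short argument. Minors of orders one and two fix $H_{ii}$ and $H_{ij}H_{ji}>0$. Minors of order three then fix each cycle affinity

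$$\ln\frac{H_{ij}H_{jk}H_{ki}}{H_{ik}H_{kj}H_{ji}}$$

up to sign. For almost every $H$, the affinities of different triangles have distinct nonzero absolute values.

The four oriented affinities of any four states sum to zero. Reversing a proper nonempty subset of their signs would violate this. Any two triangles are linked through such sets of four states, so all the signs agree or all are reversed.

After replacing $H$ by $H^*$ if necessary, $\ln(\tilde H_{ij}/H_{ij})$ is antisymmetric and sums to zero around every triangle. It therefore equals $g_j-g_i$ for some vector $g$. Stochasticity of $\tilde H$ gives $He^g=e^g$, so $g$ is constant and $\tilde H=H$. This proves Theorem 3. ∎

## Appendix D: Connection to other work

### 1. Inverse problems

The closest results we know take the SCGF, or joint distributions, as their starting point. Pollicott and Weiss [10] showed that the free energy of a one-dimensional finite-range spin system typically determines its potential up to natural equivalences. Inverse counting statistics [11] recovers the characteristic polynomial of a finite generator from long-time cumulants, although the generator need not be unique. Hidden Markov models with arbitrary emission laws can be identified from joint laws of consecutive observations [12]. Recent work compares identifiability from trajectories with identifiability from aggregate densities [13]. Matrices with equal principal minors are now fully classified [14].

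Theorem 1 supplies the SCGF from a single root of each finite-length generating function, and it allows infinitely many hidden states. Theorem 3 then recovers arbitrary emission laws without using any joint distribution.

### 2. Methods

Several ingredients are classical. Separating logarithms by their monodromy is a standard device in functional transcendence. The continuation property in Appendix A is the Iversen property of implicit analytic functions, due to Stoïlow [15]. The convergence-set argument in Appendix B follows the approach of Hartogs and Lelong. The degree $d!$ in Appendix C comes from the multiplicative inverse eigenvalue problem [7].
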